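\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\bL}{\overline{\Lambda}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}

\title{Optimal Subharmonic Entrainment without Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common periodic input can lock a collection of slightly different oscillators so that each completes $M$ cycles during $N$ cycles of the input. Zlotnik and Li found the input of least energy that does this in the averaged phase model. We study the problem for the unaveraged equations, which we assume to be real-analytic and affine in the input, with $N$:$M$ fixed and the spread $\delta$ of the ensemble tending to zero. For phase models the minimum energy is $(K+o(1))\delta^{2/\kappa}$ with $0<K<\infty$, where the integer $\kappa$ is read off from the Fourier spectrum of the phase response curve (PRC). The only exceptions are PRCs that are constant, or a constant plus one harmonic of order not divisible by $N$, and for these no input of any energy suffices. For state-space oscillators whose PRC is not exceptional and has nonzero mean, the same law holds with an integer $k\le\kappa$ in place of $\kappa$. The averaged problem is feasible only when $\kappa=1$. In that case we prove that its value is within $O(\delta^3)$ of the true minimum for the state-space ensemble, and we find the cubic term when the extreme parameter values are unique. We also determine the maximum locking range of weakly forced phase models up to constant factors, uniformly over PRCs of bounded degree.
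\end{abstract}

\section{Introduction}\label{sec:intro}

Rhythmic systems in biology, chemistry and electronics can be made to follow an external periodic signal \cite{kuramoto,pikovsky}. The signal need not run at the frequency of the oscillator. In subharmonic, or $N$:$M$, entrainment the oscillator completes $M$ cycles while the signal completes $N$. When one signal must serve many units with slightly different natural frequencies, it is natural to ask how much energy is required and which waveform should carry it.

These questions are usually addressed by reducing each oscillator to its phase and averaging the reduced equation. In the harmonic case this gives the waveform of maximum locking range \cite{harada} and the minimum energy control for an ensemble \cite{zl12}. Zlotnik and Li \cite{zl} solved both averaged problems for every ratio $N$:$M$. Later work treats other norms of the input \cite{tanaka} and global convergence objectives \cite{kato}, and suppresses amplitude deviations by feedback or by a penalty \cite{takata}. In each of these works the optimization is carried out for an averaged equation.

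This leaves two gaps. First, the distance between the averaged optimum and the optimum of the actual system is unknown, and its analysis is posed as an open problem in the Discussion of \cite{zl}. Second, averaging retains only those harmonics of the phase response curve (PRC) whose order is divisible by $N$. When the PRC has no such nonconstant harmonic, the averaged ensemble problem has no solution, although the oscillators may lock through products of other harmonics.

Such higher order locking has been studied outside optimal control. Arnold bounded the width of resonance tongues of circle maps in terms of the degree of the perturbation \cite{arnold}, and Levi and Zhou extended his argument to cylinder maps \cite{levi}. Bartuccelli, Deane, Gentile and Schilder give convergent expansions for the tongues of a frequency divider under a prescribed drive \cite{bdgs}. For the additively forced equation $\dot x=F(x)+A+Bu(t)$, fractional locking is absent when $F=\sin x$ \cite{bkt}. Glutsyuk and Rybnikov proved that all rational ratios occur for a suitable $u$ when $F$ is analytic and has harmonics of two different orders \cite{gr}. Tsarev and Fominov found, by perturbation theory, the orders at which they appear when $F$ consists of a first and a second harmonic \cite{tf}. These works do not determine the least energy over all waveforms.

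In this paper we find the asymptotics of that least energy for real-analytic systems that are affine in the input, as the spread $\delta$ of the ensemble tends to zero. We attach to the PRC a combinatorial \emph{resonance order} $\kappa\in\{1,2,\dots,\infty\}$. The ensemble solution of \cite{zl} applies exactly when $\kappa=1$. Our main result, Theorem \ref{thm:main}, covers every analytic PRC: for an ensemble of phase models the minimum energy is asymptotic to $K\delta^{2/\kappa}$ if $\kappa<\infty$, and is infinite otherwise. For state-space ensembles with $\kappa=1$, or with $\kappa<\infty$ and a PRC of nonzero mean, it is asymptotic to $K\delta^{2/k}$ for an integer $k\le\kappa$. Thus the amplitude dynamics cannot cancel the resonances created by the PRC. Theorem \ref{thm:acc} answers the question of \cite{zl} for the minimum energy ensemble problem with small $\delta$, and Theorem \ref{thm:range} treats the maximum locking range.

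Section \ref{sec:models} defines the problem and the resonance order. In Section \ref{sec:exact} we construct an exact version of the interaction function. Section \ref{sec:energy} treats the minimum energy problem, Section \ref{sec:acc} the accuracy of the averaged solution, and Section \ref{sec:range} the locking range. Section \ref{sec:disc} discusses the scope of the results. The appendices prove the facts that tie the interaction function to $\kappa$.

\section{Oscillator ensembles and phase models}\label{sec:models}

Consider the systems
\begin{equation}\label{sys}
\dot x=f(x,p)+g(x,p)u,
\end{equation}
where the state $x$ lies in a Euclidean space or on a circle, $u$ is a scalar input, $p$ is a parameter vector, and $f,g$ are real-analytic. Time is scaled so that the target frequency is $1$. We assume that $f(\cdot,0)$ has a limit cycle $\gamma$ of period $2\pi$ whose nontrivial Floquet multipliers lie strictly inside the unit circle. Let $\omega(p)$ be the frequency of the nearby cycle of $f(\cdot,p)$. Fix a compact parameter set $\cD$ with
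\[
a_1:=\min_{p\in\cD}\nabla\omega(0)\cdot p\;<\;a_2:=\max_{p\in\cD}\nabla\omega(0)\cdot p .
\]
The ensemble $\cF_\delta$ consists of the systems \eqref{sys} with $p\in\delta\cD$. The set $\cD$ need not contain $0$, so the target may lie outside the range of natural frequencies. These assumptions hold throughout.

Let $\Phi_t$ be the flow of $f(\cdot,0)$. Let $q(\theta)$ be the $2\pi$-periodic row vector with $q(\theta+t)D\Phi_t(\gamma(\theta))=q(\theta)$ and $q(\theta)\gamma'(\theta)=1$. The PRC is the analytic function
\[
Z(\theta)=q(\theta)g(\gamma(\theta),0)=\sum_{n\in\bZ}z_ne^{in\theta}.
\]
A special case of \eqref{sys} is the \emph{phase ensemble} of \cite{zl},
\begin{equation}\label{phase}
\dot\psi=1+p+Z(\psi)u,\qquad p\in[\delta a_1,\delta a_2].
\end{equation}

Fix coprime positive integers $N,M$ and put $r=N/M$, $T=2\pi M$ and $\tau=T/N$. Inputs have the form $u(t)=v(rt)$, where $v(\eta)=\sum_m\hat v_me^{im\eta}$ is real and square integrable, so $u$ has period $\tau$. We write $\av{\cdot}$ for the mean over a period. The energy of $v$ is $\|v\|^2=\av{v^2}$.

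A system \eqref{sys} is \emph{entrained} if it has a $T$-periodic solution with $|x(t)-\gamma(t+\vp)|\le\rho$ for some $\vp$ and all $t$, where $\rho$ is a fixed, sufficiently small number. For \eqref{phase} we require only a solution with $\psi(T)=\psi(0)+T$. This is the same condition when $p$ and $v$ are small, and it implies that every solution has mean frequency $1$. The quantity to be determined is
\begin{equation}\label{energy}
E(\delta)=\inf\{\|v\|^2:\ v\text{ entrains every member of }\cF_\delta\}.
\end{equation}

A \emph{word} is a finite sequence $(n_1,\dots,n_j)$ of nonzero integers, with partial sums $s_l=n_1+\dots+n_l$. It is \emph{admissible} if $n_{l+1}\ne s_l$ for $1\le l<j$. It is \emph{resonant} if it is admissible and $s_j$ is a nonzero multiple of $N$. The \emph{resonance order} of $Z$ is
\begin{equation}\label{kappa}
\kappa=\min\{j:\ z_{n_1}\cdots z_{n_j}\neq0\text{ for some resonant word }(n_1,\dots,n_j)\},
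\end{equation}
with $\kappa=\infty$ if there is no such word.

\begin{lemma}[Values of the resonance order]\label{lem:kappa}
We have $\kappa=\infty$ if and only if $Z$ is constant or $Z=z_0+2\operatorname{Re}(z_ne^{in\theta})$ with $N\nmid n$. If the positive $n$ with $z_n\ne0$ are exactly $1,\dots,d$, where $2\le d<N$, then $\kappa=\lfloor N/d\rfloor+1$.
\end{lemma}

\begin{proof}
If $z_nz_{n'}\neq0$ with $0<n<n'$, then a word that begins with $n,n'$ and consists of $N$ copies of each is resonant. An admissible word in the letters $\pm n$ has all partial sums in $\{-n,0,n\}$. This proves the first claim.

For the second, no word of length one contributes, and an admissible word of length $j\ge2$ has $|s_j|\le jd-1$. Hence $\kappa>N/d$. Conversely, $N$ is a sum of $\lfloor N/d\rfloor+1$ integers in $[1,d]$: take copies of $d$ together with $N\bmod d$ if $d\nmid N$, and together with $1$ and $d-1$ if $d\mid N$. Putting $d$ first and a smaller letter second gives a resonant word.
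\end{proof}

\section{Exact theory of subharmonic entrainment by weak forcing}\label{sec:exact}

In place of averaging we use the classical device of solving for the detuning that makes an orbit periodic, as in \cite{arnold,bdgs}. Consider the auxiliary problem
\begin{equation}\label{aux}
\dot x=(1+\Delta)f(x,p)+g(x,p)u,\qquad x(T)=x(0)=\gamma(\vp)+y,\qquad y\in\ker q(\vp).
\end{equation}
By Picard iteration, the time-$T$ map is holomorphic in the initial point, in $\Delta$ and $p$, and in small complex $v\in L^1$. At zero, the derivative of $x(T)-x(0)$ with respect to $(y,\Delta)$ is
\[
(y,\Delta)\mapsto (D\Phi_T(\gamma(\vp))-I)y+T\Delta\,\gamma'(\vp),
\]
which is invertible by the assumption on the multipliers. Thus \eqref{aux} has a unique small solution $(y,\Delta)$ for $(p,v)$ in a complex ball that does not depend on $\vp$. We define the \emph{exact interaction function} by
\[
\La(\vp,p,v)=-\Delta,\qquad \La(\vp,v)=\La(\vp,0,v)=\sum_{j\ge1}\La_j(\vp,v),
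\]
where $\La_j$ is homogeneous of degree $j$ in $v$. The function $\La$ is bounded, holomorphic in $(p,v)$ and continuous in $\vp$, so all Taylor remainders below are uniform in $\vp$. A bar denotes the mean over $\vp$, and $\osc$ denotes the maximum minus the minimum over $\vp$.

The sections $\gamma(\vp)+\ker q(\vp)$ fill a neighborhood of the cycle. For small real $p$ and $v$, the system \eqref{sys} is therefore entrained if and only if
\begin{equation}\label{zero}
\min_\vp\La(\vp,p,v)\le0\le\max_\vp\La(\vp,p,v).
\end{equation}
When $v=0$ we have $(1+\Delta)\omega(p)=1$, and so
$\La(\vp,p,v)=\nabla\omega(0)\cdot p+\La(\vp,v)+O(|p|^2+|p|\|v\|)$.
It follows that there is a constant $C$ such that, for small $\delta$ and $v$, the inequalities
\begin{equation}\label{crit}
\max_\vp\La(\vp,v)\ge-\delta a_1+e,\qquad \min_\vp\La(\vp,v)\le-\delta a_2-e
\end{equation}
are sufficient for entrainment of $\cF_\delta$ when $e=C\delta(\delta+\|v\|)$, and necessary when $e=-C\delta(\delta+\|v\|)$.

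We will also use weak continuity. Suppose that $v_n\rightharpoonup v$ in a small ball of $L^2$ and $\vp_n\to\vp$. The corresponding solutions of \eqref{aux} are equicontinuous. Because the equation is affine in $u$, every uniform limit of them solves \eqref{aux} for $(\vp,v)$. By uniqueness, $\La(\cdot,p,v_n)\to\La(\cdot,p,v)$ uniformly. Vitali's theorem, applied to $\ep\mapsto\La(\vp_n,\ep v_n)$, gives the same conclusion for each $\La_j$.

Applying $q(\vp)$ to the linearization of \eqref{aux} shows that $\La_1$ is the interaction function of \cite{zl}:
\begin{equation}\label{L1}
\La_1(\vp,v)=\frac1T\int_0^TZ(t+\vp)u(t)\,dt=\av{Y_\vp v},\qquad Y_\vp(\eta)=\sum_{j\in\bZ}z_{jN}e^{ij(M\eta+N\vp)}.
\end{equation}
It depends on $\vp$ if and only if $\kappa=1$. Otherwise $\La_1=z_0\av v$.

For a phase model, $\La(\vp,v)$ is the mean of $Z(\psi(t))u(t)$ along the solution of \eqref{aux}. Hence $\La_2$ is the mean of $Z'(t+\vp)u(t)h(t)$, where $\dot h=Z(t+\vp)u-\La_1$ and $h(0)=0$. The constant of integration does not matter wherever $\partial_\vp\La_1=0$, in particular for all $\vp$ if $\kappa\ge2$. There we obtain
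\begin{equation}\label{L2}
\La_2(\vp,v)=\sum_{\substack{n+n'+(m+m')r=0\\ n+mr\ne0}}\frac{n'}{n+mr}\,z_nz_{n'}\hat v_m\hat v_{m'}e^{i(n+n')\vp}.
\end{equation}
If $\kappa\ge2$ and $z_0=0$, then $|n\pm mr|\ge1/M$ whenever $z_n\ne0$. Since $z_n$ decays exponentially, \eqref{L2} then gives, uniformly in $\vp$ as $m\to\infty$,
\begin{equation}\label{indef}
\La_2(\vp,1)=-\av{Z^2},\qquad
\La_2(\vp,2\cos m\eta)=\sum_n\frac{2n^2|z_n|^2}{m^2r^2-n^2}+o(m^{-2})=\frac{2\av{Z'^2}+o(1)}{m^2r^2},
\end{equation}
where the sum runs over $z_n\ne0$. So $\La_2$ is indefinite in this case, unless $Z=0$.

The following proposition, proved in the appendices, describes the terms of higher degree. Part (c) will ensure that the dependence on $\vp$ survives when the mean frequency shift $\bL$ is tuned to zero.

\begin{proposition}\label{prop}
Let $\kappa<\infty$.
\begin{itemize}
\item[(a)] The function $\La-\bL$ has a nonzero term of degree at most $\kappa$ in $v$.
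\item[(b)] For a phase model, $\La-\bL$ has no term of degree less than $\kappa$.
\item[(c)] Suppose that $z_0\ne0$ and $\kappa\ge2$, or that the system is a phase model with $z_0=0$ and $\kappa\ge3$. Then there are $\vp$ and real $v_1,\dots,v_m\in L^2$ such that no power series $h(\xi)$ satisfies
\begin{equation}\label{divis}
\La(\vp,v)-\bL(v)=h(\xi)\bL(v)+O(|\xi|^{\kappa+1}),\qquad v=\xi_1v_1+\dots+\xi_mv_m .
\end{equation}
\end{itemize}
\end{proposition}

\section{Minimum energy subharmonic entrainment of unaveraged ensembles}\label{sec:energy}

We distinguish three cases with $\kappa<\infty$. In each we define an integer $k$ and a set $\cC\subset L^2$ with $0\notin\cC$, put $\ep=\delta^{1/k}$, and verify two properties.
\begin{itemize}
\item[(U)] The set $\cC$ is nonempty, and $\limsup_{\delta\to0}\ep^{-2}E(\delta)\le\|w\|^2$ for every $w\in\cC$.
\item[(L)] If $\ep w_\delta$ entrains $\cF_\delta$ along a sequence $\delta\to0$ and $w_\delta\rightharpoonup w$, then $w\in\cC$.
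\end{itemize}
For inputs of size $O(\ep)$, the margin $e$ in \eqref{crit} is $o(\delta)$.

We twice use the fact that an indefinite real quadratic form divides every real polynomial that vanishes on its zero set. To see this, write the form as $x_1^2-G(x')$ in suitable coordinates. The remainder $A(x')x_1+B(x')$ of the division vanishes at both roots $x_1$ on the nonempty open set $\{G>0\}$, so $A=B=0$.

\subsection{Case I: $\kappa=1$, or a phase ensemble with $\kappa=2$ and $z_0=0$}

Let $k=\kappa$ and
\begin{equation}\label{C1}
\cC=\{w:\ \max_\vp\La_k(\vp,w)\ge-a_1,\ \ \min_\vp\La_k(\vp,w)\le-a_2\}.
\end{equation}
Here $\La(\vp,\ep w)=\delta\La_k(\vp,w)+o(\delta)$ for bounded $w$, so \eqref{crit} and weak continuity give (L). They also show that $\ep w$ entrains $\cF_\delta$ for small $\delta$ if both inequalities in \eqref{C1} are strict. For (U) it remains to show that $\cC$ is nonempty and that such strict points are dense in it. For $w\in\cC$, let $\vp^+$ and $\vp^-$ be a maximum point and a minimum point of $\La_k(\cdot,w)$.

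Let $k=1$. All $Y_\vp$ have the same norm. If $Y_\vp\ne Y_{\vp'}$, then $\La_1(\cdot,Y_\vp-Y_{\vp'})$ is therefore positive at $\vp$ and negative at $\vp'$. A large multiple of such a difference lies in $\cC$. Adding a small positive multiple of $Y_{\vp^+}-Y_{\vp^-}$ to $w\in\cC$ makes both inequalities strict.

Let $k=2$. Suppose that $\La_2(\cdot,w)\equiv0$ whenever $\bL_2(w)=0$. On any finite-dimensional space that contains $1$ and a high harmonic $\cos m\eta$, the form $\bL_2$ is indefinite, so $\La_2(\vp,\cdot)=h(\vp)\bL_2$. Evaluating at $w=1$ gives $h\equiv1$, contrary to Proposition \ref{prop}(a). Hence some $\La_2(\cdot,w)$ is nonzero with mean zero, and a large multiple of this $w$ lies in $\cC$.

Now take any $w\in\cC$, and put $Q=(\La_2(\vp^+,\cdot),\La_2(\vp^-,\cdot))$ and $b=Q(w)$. It suffices to show that the image under $Q$ of each neighborhood of $w$ is a neighborhood of $b$. This is clear if $DQ(w)$ is onto. Otherwise its range is $\bR b$, because $DQ(w)w=2b$. For each $w'$ there is then a number $c$ with
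\[
Q(\alpha w+\lambda w')=(\alpha^2+c\alpha\lambda)b+\lambda^2Q(w').
\]
The two coordinates of $b$ differ. By \eqref{indef}, $Q(1)$ and $Q(\cos m\eta)$ therefore lie strictly on opposite sides of $\bR b$ for large $m$. These two choices of $w'$, with $(\alpha,\lambda)$ near $(1,0)$, cover a neighborhood of $b$.

\subsection{Case II: $\kappa\ge2$ and $z_0\neq0$}

In this case the frequency shift can be removed by a constant bias. Since $\bL(v)=z_0\av v+O(\|v\|^2)$, each small $w$ with $\av w=0$ determines a unique small constant $c(w)=O(\|w\|^2)$ such that $\bL(w+c(w))=0$. The function $c$ is holomorphic, and it is weakly continuous by uniqueness. Put $\Gamma(\vp,w)=\La(\vp,w+c(w))$. Its homogeneous terms are weakly continuous as before. Every small input can be written as $v=w+c(w)+\sigma$ with $w=v-\av v$ and $\sigma$ constant, and
\begin{equation}\label{bias}
\La(\vp,v)=\Gamma(\vp,w)+\sigma\,(z_0+O(\|v\|)),\qquad \bL(v)=\sigma\,(z_0+O(\|v\|)),
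\end{equation}
where the factors in parentheses are holomorphic in $v$.

If $\Gamma$ were $O(\|w\|^{\kappa+1})$, then \eqref{bias} would give \eqref{divis} for every $\vp$ and all $v_1,\dots,v_m$. By Proposition \ref{prop}(c), the lowest nonzero term $\Gamma_k$ of $\Gamma$ thus has degree $k\le\kappa$, and clearly $k\ge2$. For a phase model, Proposition \ref{prop}(b) gives $k=\kappa$ and $\Gamma_k=\La_k-\bL_k$. Since $\Gamma_k$ has mean zero in $\vp$, the set
\begin{equation}\label{C2}
\cC=\{w:\ \av w=0,\ \ \osc\Gamma_k(\cdot,w)\ge a_2-a_1\}
\end{equation}
is nonempty.

To prove (U), enlarge $w\in\cC$ slightly so that the inequality is strict. Choose $s\in\bR$ so that the range of $\Gamma_k(\cdot,w)+z_0s$ contains $[-a_2,-a_1]$ in its interior. By \eqref{bias} and \eqref{crit}, the input $\ep w+c(\ep w)+\delta s=\ep w+O(\ep^2)$ entrains $\cF_\delta$ for small $\delta$.

To prove (L), apply \eqref{bias} to $v=\ep w_\delta$. The term $\Gamma$ is $O(\delta)$, and by \eqref{zero} we have $\La(\vp,v)=O(\delta)$ for some $\vp$. Thus $\sigma=O(\delta)$. It follows that $\av{w_\delta}\to0$ and $\osc\La(\cdot,v)=\delta\osc\Gamma_k(\cdot,w)+o(\delta)$, and \eqref{crit} gives $w\in\cC$.

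\subsection{Case III: a phase ensemble with $\kappa\ge3$ and $z_0=0$}

Let $k=\kappa$. Now $\La_1=0$, and $\La_2,\dots,\La_{k-1}$ do not depend on $\vp$. Define
\begin{equation}\label{C3}
\cC=\{w:\ \La_2(w)=0,\ \ \osc\La_k(\cdot,w)\ge a_2-a_1\}.
\end{equation}
Suppose that $\cC$ is empty. Then $\La_k-\bL_k$ vanishes on the cone $\La_2=0$. By \eqref{indef} and the division fact, $\La_2$ divides $\La_k(\vp,\cdot)-\bL_k$ on every finite-dimensional space. This gives \eqref{divis} with $h$ homogeneous of degree $k-2$, which contradicts Proposition \ref{prop}(c).

For bounded $w$ we have
\begin{equation}\label{exp3}
\La(\vp,\ep w)=\ep^2\La_2(w)+O(\ep^3),\qquad \osc\La(\cdot,\ep w)=\delta\osc\La_k(\cdot,w)+o(\delta).
\end{equation}
An entraining input has $\La=O(\delta)=O(\ep^3)$ at some phase, so (L) follows from \eqref{exp3} and \eqref{crit}.

For (U), enlarge $w\in\cC$ slightly so that the inequality is strict. We have $\La_2(w+\lambda w')+\La_2(w-\lambda w')=2\lambda^2\La_2(w')$, and $\La_2$ is indefinite. Hence there are $w_\pm$ arbitrarily close to $w$ with $\pm\La_2(w_\pm)>0$. Let $\tilde w$ run over the segment from $w_-$ to $w_+$. The midpoint of the range of $\La(\cdot,\ep\tilde w)$ varies continuously, and by \eqref{exp3} it passes through $-\delta(a_1+a_2)/2$ when $\delta$ is small. The length of this range exceeds $\delta(a_2-a_1)$ by a fixed positive multiple of $\delta$ along the whole segment. So some $\ep\tilde w$ satisfies the sufficient form of \eqref{crit}.

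\subsection{The complete solution}

Combining the three cases gives the main result.

\begin{theorem}\label{thm:main}
Let $\cF_\delta$ be an analytic ensemble as in Section \ref{sec:models}, with $\kappa<\infty$. Assume that $\cF_\delta$ is a phase ensemble, or that $\kappa=1$, or that $\av Z\ne0$. Then there is an integer $k\le\kappa$ such that
\[
E(\delta)=(K+o(1))\,\delta^{2/k}\quad\text{as }\delta\to0,\qquad K=\min_{w\in\cC}\|w\|^2\in(0,\infty),
\]
where $\cC$ is given by \eqref{C1}, \eqref{C2} or \eqref{C3}. We have $k=\kappa$ for every phase ensemble, and also whenever $\kappa\le2$. For small $\delta$ the infimum \eqref{energy} is attained. For any choice of minimizers $v_\delta$, the $L^2$ distance from $\delta^{-1/k}v_\delta$ to the set of minimizers in $\cC$ tends to zero.

For a phase ensemble with $\kappa=\infty$, we have $E(\delta)=\infty$ for every $\delta>0$.
\end{theorem}

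\begin{proof}
Let $K=\inf_\cC\|w\|^2$. By (U), $\limsup\ep^{-2}E(\delta)\le K<\infty$. For small $\delta$, a minimizing sequence for \eqref{energy} therefore lies in a small ball, where \eqref{zero} is preserved by weak limits. So minimizers $v_\delta$ exist. Any sequence $\delta\to0$ has a subsequence along which $v_\delta/\ep\rightharpoonup w$, and $w\in\cC$ by (L). Then
\[
K\le\|w\|^2\le\liminf\ep^{-2}E(\delta)\le\limsup\ep^{-2}E(\delta)\le K.
\]
Thus $w$ is a minimizer and the convergence is strong. Since $0\notin\cC$, we have $K>0$.

For the last statement we use the M\"obius mechanism behind the quantization effect of \cite{bkt}. The case of constant $Z$ is immediate. Otherwise $Z$ has a single harmonic $n$ with $N\nmid n$, and $e^{in\psi}$ satisfies a Riccati equation. Its time-$\tau$ map is a M\"obius transformation of the unit disc. If a member $p$ is entrained, this map has rotation number $nM/N\notin\bZ$ on the circle. It is therefore conjugate to a rotation, and its $N$th iterate is the identity. Hence \emph{every} solution satisfies $\psi(T)-\psi(0)=T$. For each initial value this difference is strictly increasing in $p$, so no other member is entrained.
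\end{proof}

For example, if the PRC of a phase ensemble has exactly the harmonics $1,\dots,d$ with $2\le d<N$, then $E(\delta)\sim K\delta^{2/(\lfloor N/d\rfloor+1)}$. In the averaged model no input entrains this ensemble.

The limit problem can be solved explicitly in the simplest instance. Let $N=3$, $M=1$, $d=2$ and $z_0z_1z_2\ne0$, so that Case II applies with $k=2$. Pairing the indices $m$ and $-1-m$ in \eqref{L2} gives
\[
\Gamma_2(\vp,w)=2\operatorname{Re}\Big(z_1z_2e^{3i\vp}\sum_{m\ge1}\frac{\hat w_m\overline{\hat w_{m+1}}}{(3m+1)(3m+2)}\Big).
\]
Let $J$ be the compact symmetric tridiagonal matrix with zero diagonal and $J_{m,m+1}=1/((3m+1)(3m+2))$, $m\ge1$. With $x_m=\sqrt2|\hat w_m|$ we have $|x|=\|w\|$ and $\osc\Gamma_2\le|z_1z_2|\,x^TJx$, with equality when all $\hat w_m\ge0$. Hence
\[
E(\delta)\sim\frac{(a_2-a_1)\,\delta}{\lambda\,|z_1z_2|},
\]
where $\lambda\approx0.053$ is the largest eigenvalue of $J$. An optimal limiting waveform is a multiple of $\sum_m x_m\cos m\eta$, where $x\approx(1,\,1.06,\,0.37,\,0.06,\dots)$ is the corresponding eigenvector.

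\section{Accuracy of the averaged solution}\label{sec:acc}

Let $\kappa=1$. As in \cite{zl}, put $V(\vp)=\av{Y_\vp Y_0}=\sum_j|z_{jN}|^2\cos(jN\vp)$, $V_0=V(0)$ and $V_*=\min V<V_0$. We first recover the averaged solution of \cite{zl} in a form that can be perturbed. For $b\in\bR^2$ define the finite convex function
\begin{equation}\label{dual}
F(b)=\max_{\mu_1,\mu_2\ge0}\Psi(b,\mu),\qquad \Psi(b,\mu)=2\mu_2b_2-2\mu_1b_1-(\mu_1^2+\mu_2^2)V_0+2\mu_1\mu_2V_* .
\end{equation}
Suppose that $w$ and two phases $\vp^\pm$ satisfy
\begin{equation}\label{lin}
\av{Y_{\vp^+}w}\ge-b_1,\qquad \av{Y_{\vp^-}w}\le-b_2 .
\end{equation}
Expanding the square shows that for all $\mu_1,\mu_2\ge0$,
\begin{equation}\label{square}
\|w\|^2\ge\|w-\mu_1Y_{\vp^+}+\mu_2Y_{\vp^-}\|^2+\Psi(b,\mu)+2\mu_1\mu_2\big(V(\vp^+-\vp^-)-V_*\big).
\end{equation}
Hence $\|w\|^2\ge F(b)$. If $V(\vp^+-\vp^-)=V_*$ and $\mu$ attains the maximum in \eqref{dual}, the first-order conditions for $\mu$ show that
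\begin{equation}\label{zlwave}
w=\mu_1Y_{\vp^+}-\mu_2Y_{\vp^-}
\end{equation}
satisfies \eqref{lin} and has energy $F(b)$. This is the waveform of \cite{zl} for the detuning interval $[b_1,b_2]$. With $a=(a_1,a_2)$, the constant of Theorem \ref{thm:main} is their value
\begin{equation}\label{K}
K=F(a)=\begin{cases}a_1^2/V_0&\text{if }a_2V_0\le a_1V_*,\\[2pt]
a_2^2/V_0&\text{if }a_1V_0\ge a_2V_*,\\[2pt]
\dfrac{(a_1^2+a_2^2)V_0-2a_1a_2V_*}{V_0^2-V_*^2}&\text{otherwise.}\end{cases}
\end{equation}

Let $\mathcal M$ be the compact set of maximizers in \eqref{dual} for $b=a$. Let $\mathcal S$ be the set of triples $(w,\vp^+,\vp^-)$ in which $w$ is a minimizer in $\cC$ and $\vp^+,\vp^-$ are a maximum point and a minimum point of $\La_1(\cdot,w)$. By \eqref{square}, each triple satisfies \eqref{zlwave} for every $\mu\in\mathcal M$, so $\mathcal S$ is compact. Each triple also has $V(\vp^+-\vp^-)=V_*$. This follows from \eqref{square} if $\mu_1\mu_2>0$. Otherwise it holds because $\La_1(\cdot,w)$ equals $\mu_1V(\cdot-\vp^+)$ or $-\mu_2V(\cdot-\vp^-)$.

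Finally, let $H(\vp,p,v)$ be the quadratic part of $\La(\vp,p,v)$ in $(p,v)$, which is determined by the second variational equation of \eqref{aux}.

\begin{theorem}\label{thm:acc}
Let $\cF_\delta$ be an analytic ensemble as in Section \ref{sec:models}, with $\kappa=1$. Then $E(\delta)=K\delta^2+O(\delta^3)$, with $K$ given by \eqref{K}. There is a constant $C'$ such that, for small $\delta$, the waveform \eqref{zlwave} for the interval $[\delta a_1-C'\delta^2,\,\delta a_2+C'\delta^2]$ entrains $\cF_\delta$ and has energy $E(\delta)+O(\delta^3)$.

If $a_1$ and $a_2$ are attained at unique points $p_1,p_2\in\cD$, then $E(\delta)=K\delta^2+K_3\delta^3+o(\delta^3)$, where
\[
K_3=\min_{(w,\vp^+,\vp^-)\in\mathcal S}\ \max_{\mu\in\mathcal M}\ 2\big[\mu_2H(\vp^-,p_2,w)-\mu_1H(\vp^+,p_1,w)\big].
\]
\end{theorem}

\begin{proof}
For $\|v\|^2\le(K+1)\delta^2$ we have $|\La-\La_1|+|e|\le C'\delta^2$ for some $C'$, where $e$ is the margin in \eqref{crit}. The stated waveform and the true minimizers satisfy this norm bound for small $\delta$. Hence the stated waveform entrains $\cF_\delta$, and
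\[
F(a_1+C'\delta,\,a_2-C'\delta)\le\delta^{-2}E(\delta)\le F(a_1-C'\delta,\,a_2+C'\delta).
\]
Since $F$ is locally Lipschitz, the first two claims follow.

For a triple in $\mathcal S$, put $h=(H(\vp^+,p_1,w),H(\vp^-,p_2,w))$. By Danskin's formula for the derivative of a maximum \cite{bs}, the directional derivative $F'(a;h)$ equals $\max_{\mu\in\mathcal M}2(\mu_2h_2-\mu_1h_1)$. Thus $K_3=\min_{\mathcal S}F'(a;h)$.

For the lower bound, let $\delta w_\delta$ be true minimizers. Let $\vp^+_\delta$ maximize $\La(\cdot,\delta p_1,\delta w_\delta)$, and let $\vp^-_\delta$ minimize $\La(\cdot,\delta p_2,\delta w_\delta)$. By Theorem \ref{thm:main}, every sequence $\delta\to0$ has a subsequence along which $(w_\delta,\vp_\delta^+,\vp_\delta^-)$ converges to a triple in $\mathcal S$. By \eqref{zero}, $w_\delta$ and $\vp_\delta^\pm$ satisfy \eqref{lin} with $b=a+\delta h+o(\delta)$. Therefore $\|w_\delta\|^2\ge K+\delta K_3+o(\delta)$.

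For the upper bound, take a triple that attains $K_3$ and fix $\nu>0$. Let $w_\delta$ be the waveform \eqref{zlwave} for these phases and $b=a+\delta(h_1-\nu,\,h_2+\nu)$. The problem \eqref{lin} with fixed phases and $b=a$ has a unique solution of least norm, and $\|w_\delta\|^2\to K$, so $w_\delta\to w$. Uniformly in $p\in\cD$,
\[
\delta^{-1}\La(\vp^+,\delta p,\delta w_\delta)\ge\big[\nabla\omega(0)\cdot p-a_1\big]+\delta\big[H(\vp^+,p,w)-h_1+\nu+o(1)\big].
\]
The first bracket is nonnegative, and it is bounded away from zero outside any neighborhood of $p_1$. The second is bounded, and it is positive near $p_1$. So the left side is nonnegative for small $\delta$. In the same way $\La(\vp^-,\delta p,\delta w_\delta)\le0$. Thus $\delta w_\delta$ entrains $\cF_\delta$ and $\delta^{-2}E(\delta)\le F(b)$. Letting $\delta\to0$ and then $\nu\to0$ completes the proof.
\end{proof}

The order $\delta^3$ of the error cannot be improved. For a phase ensemble, $\La(\vp,p,v)=(p+\La(\vp,v))/(1+p)$, so $H=\La_2-p(p+\La_1)$. Take $Z=\cos\theta$, $N=M=1$ and $a=(0,1)$. Then $\mu=(0,2)$ and $w=-2\cos(\eta+\vp^-)$. At $\vp^-$ we have $\La_1=-1$, and $\La_2=-1/4$ by \eqref{L2}. Hence $E(\delta)=2\delta^2-\delta^3+o(\delta^3)$.

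\section{Maximum locking range}\label{sec:range}

The locking range of a small input $v$ is the set of small detunings $\Delta$ for which $\dot x=(1+\Delta)f(x,0)+g(x,0)u$ is entrained. It is the range of $-\La(\cdot,v)$. For a phase model it is the set of detunings of the natural frequency that lock to the target. Its greatest length at energy $P$ is
\[
W(P)=\sup_{\|v\|^2\le P}\osc\La(\cdot,v).
\]
The resonance order depends on exact vanishing of Fourier coefficients, whereas measured coefficients are merely small. Part (b) below covers that situation, because its constants do not depend on the PRC.

\begin{theorem}\label{thm:range}
\begin{itemize}
\item[(a)] For an analytic oscillator as in Section \ref{sec:models} with $\kappa<\infty$, there are an integer $k'\le\kappa$ and $W_0>0$ such that $W(P)=W_0P^{k'/2}(1+O(\sqrt P))$ as $P\to0$. For a phase model, $k'=\kappa$.
\item[(b)] For each $N,M,d$ there are $c,C>0$ with the following property. For every phase model whose PRC is a trigonometric polynomial of degree at most $d$, and every $P$ with $\sqrt P\max_n|z_n|\le c$,
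\[
C^{-1}R\le W(P)\le CR,\qquad R=\max P^{j/2}|z_{n_1}\cdots z_{n_j}|,
\]
where the maximum is over all resonant words $(n_1,\dots,n_j)$ of all lengths.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), let $k'$ be the lowest degree in $\La-\bL$. Then $\osc\La=\osc\La_{k'}+O(\|v\|^{k'+1})$. Take $W_0=\sup_{\|v\|\le1}\osc\La_{k'}$ and apply Proposition \ref{prop}(a),(b).

For (b), only the product of $Z$ and $v$ enters the equation, so we may take $P=1$. Regard $z=(z_{-d},\dots,z_d)$ as independent complex variables. The construction of Section \ref{sec:exact} shows that $\La$ is holomorphic and bounded on a fixed polydisc, uniformly in real $\vp$ and $\|v\|\le1$. Expand
\begin{equation}\label{mono}
\La(\vp,v)-\bL(v)=\sum_\alpha z^\alpha L_\alpha(\vp,v),
\end{equation}
where $L_\alpha$ is homogeneous of degree $|\alpha|$ in $v$. Let $I$ be the ideal generated by the monomials $z_{n_1}\cdots z_{n_j}$ of resonant words with $|n_l|\le d$. It has a finite set $\mathcal G$ of minimal monomial generators, each of which is the monomial of a resonant word. For $c<1$ we have $R=\max_{z^\alpha\in\mathcal G}|z^\alpha|$, an empty maximum being zero.

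By Lemma \ref{lem:vanish} in Appendix \ref{app:A}, only monomials in $I$ occur in \eqref{mono}. Each of them outside $\mathcal G$ is a generator times a nonconstant monomial, so by Cauchy's estimates these terms sum to $O(|z|R)$. By Lemma \ref{lem:indep} in Appendix \ref{app:B}, the finitely many $L_\alpha$ with $z^\alpha\in\mathcal G$ are linearly independent. The supremum of $|\sum_{\mathcal G}z^\alpha L_\alpha|$ over $\vp$ and $\|v\|\le1$ therefore lies between two positive constant multiples of $R$. For small $c$ the same holds for $|\La-\bL|$. Finally, $\max_\vp|\La-\bL|\le\osc\La\le2\max_\vp|\La-\bL|$.
\end{proof}

For $N=d=3$, a resonant word contains $\pm3$ or contains letters of both absolute values $1$ and $2$. Hence $W(P)$ is comparable to $\sqrt P|z_3|+P|z_1z_2|$. The averaged theory sees only the first term. It underestimates the best locking range by an arbitrarily large factor when $|z_3|\ll\sqrt P|z_1z_2|$, even if the forcing is weak and $z_3\ne0$.

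\section{Discussion}\label{sec:disc}

The averaged theory suggests that $N$:$M$ entrainment requires a significant harmonic of order divisible by $N$ in the PRC \cite{zl}. Theorem \ref{thm:main} shows that for a phase ensemble any two harmonics of different positive orders suffice when the spread is small, at the price of a smaller power of $\delta$ in the energy.

For state-space models $\kappa$ is only an upper bound for the order, because amplitude dynamics can create resonances of their own. Consider, on an annulus,
\[
\dot\theta=1+(1+y\cos\theta)u,\qquad \dot y=-y+u\cos\theta .
\]
Here $Z=1$, so $\kappa=\infty$. For inputs of mean zero, $\La_2$ is the mean of $y_1u\cos(t+\vp)$, where $y_1$ is the periodic solution of $\dot y_1=-y_1+u\cos(t+\vp)$. With $N=2$, $M=1$ and $u=\cos2t+\cos4t$, this mean equals a constant plus $\frac1{20}\cos^2\vp$. So $W(P)$ has order $P$.

The results have several limitations. The ratio $N$:$M$ is fixed, and the thresholds on $\delta$ and $P$ are not explicit. Entrainment of a state-space system means existence of the locked periodic solution, and we do not estimate basins of attraction or transients. When $\kappa\ge2$ the constant $K$ is in general characterized by a variational problem rather than a closed formula. Finally, Theorem \ref{thm:main} does not cover general state-space ensembles with $\kappa\ge2$ and $\av Z=0$, because we have proved the indefiniteness \eqref{indef} only for phase models. Theorem \ref{thm:range}(a) does apply to such oscillators when $\kappa<\infty$.

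\section*{Conclusions}

For analytic phase ensembles, the Fourier spectrum of the PRC decides whether subharmonic entrainment of a narrow frequency range is possible, and it fixes the power law for the least energy. The same spectrum bounds the order of the law for analytic, input-affine state-space ensembles whose PRC has nonzero mean. The averaged solution of Zlotnik and Li is the case of resonance order one, where it is optimal for the original equations up to a relative error of order $\delta$.

\appendix

\section{Vanishing of nonresonant terms}\label{app:A}

We use the bracket $[X,X']=(DX')X-(DX)X'$. On the circle, the fields $e_n=e^{in\vp}\partial_\vp$ satisfy
\begin{equation}\label{witt}
[e_n,e_s]=i(s-n)e_{n+s}.
\end{equation}
The admissible words are thus those whose nested bracket is nonzero. The first step of the next proof is Arnold's periodicity argument \cite{arnold,levi}.

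\begin{lemma}[Only resonant monomials occur]\label{lem:vanish}
In \eqref{mono}, $L_\alpha=0$ unless $z^\alpha\in I$.
\end{lemma}

\begin{proof}
Fix $v$, and work with power series in $z$ whose coefficients are smooth periodic functions of $\vp$. Assume the claim for $|\alpha|<j$. Let $\equiv$ denote equality modulo $I$ and terms of degree greater than $j$. Then $\La-\bL\equiv\La_j-\bL_j$. We must show that the coefficient of $e^{is\vp}$ in $\La_j$ lies in $I$ for each $s\ne0$.

Let $\psi$ be the solution of \eqref{aux} with $\psi(0)=\vp$. Its shift by $\tau$ solves \eqref{aux} with the same $\Delta$, so $\La(\psi(\tau),v)=\La(\vp,v)$. This identity holds for real PRCs, and hence as an identity of power series. Since $\psi(\tau)=\vp+\tau+O(z)$, it gives $\La_j(\vp+\tau,v)\equiv\La_j(\vp,v)$. This settles the case $N\nmid s$.

Next put $\Delta=-\sum_{l<j}\bL_l$. Let $G_t$ be the flow of the slow phase $\psi-t$, which is generated by
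\[
U_t=\Delta e_0+u(t)\sum_n z_ne^{int}e_n .
\]
As a function of the detuning, the displacement $G_T(\vp)-\vp$ vanishes at $-\La(\vp,v)$ and has derivative $T+O(z)$. Hence
\[
G_T(\vp)-\vp=(\Delta+\La)(T+O(z))\equiv T\La_j .
\]
Let $\cE=\sum_nz_n\partial/\partial z_n$, and write $G^*X=(X\circ G)/\partial_\vp G$. The operator $\cE$ preserves $\equiv$. Variation of constants gives
\begin{equation}\label{euler}
jT\La_j\equiv\frac{\cE G_T}{\partial_\vp G_T}=\int_0^TG_t^*(\cE U_t)\,dt .
\end{equation}

Let $\mathfrak g$ be the space of series each of whose terms is a multiple of $z^\alpha e_s$, where either $s=0$ or $s$ is the sum of an admissible word whose monomial divides $z^\alpha$. It contains $\cE U_t$, and $[U_t,\mathfrak g]\subset\mathfrak g$ by \eqref{witt}. We may iterate the identity
\[
G_t^*X=X+\int_0^tG_{t'}^*[U_{t'},X]\,dt' .
\]
The iteration terminates in each degree, because $U_t$ vanishes at $z=0$. So $G_t^*\mathfrak g\subset\mathfrak g$, and the right side of \eqref{euler} lies in $\mathfrak g$. If $s$ is a nonzero multiple of $N$, the coefficient of $e_s$ in any element of $\mathfrak g$ lies in $I$. This settles the remaining case.
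\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}(b)]
Every monomial in $I$ of degree less than $\kappa$ vanishes at the Fourier coefficients of $Z$. So the claim holds for each Fourier truncation of $Z$. The truncations converge uniformly on a complex strip, and hence their functions $\La_j$ converge to those of $Z$.
\end{proof}

\section{Impulse trains and resonant brackets}\label{app:B}

To show that resonant terms do not cancel, we evaluate $\La$ on commutators of flows, as is customary in geometric control. An input cannot produce an exact commutator, since it cannot return to an earlier time. We avoid this obstacle by analytic continuation in the times of impulses. A related continuation, between positive and arbitrary flow times, is used in \cite[Lemma 2.8]{gr}.

Set $p=0$ and $X_t=\Phi_t^*g$, that is, $X_t(x)=D\Phi_t(x)^{-1}g(\Phi_t(x),0)$. For $\mathbf t\in\bR^m$ and small $\xi$, define near the cycle
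\begin{equation}\label{train}
\Pi=\Phi_{(1+\Delta)\tau}\circ\exp(\xi_mX_{(1+\Delta)t_m})\circ\dots\circ\exp(\xi_1X_{(1+\Delta)t_1}).
\end{equation}
As in Section \ref{sec:exact}, the equation $\Pi^N(x)=x$ with $x=\gamma(\vp)+y$, $y\in\ker q(\vp)$, has a unique small solution $(y,\Delta)$. Put $\La^{\mathbf t}(\vp,\xi)=-\Delta$. By the analytic implicit function theorem, the Taylor coefficients in $\xi$ of $\La^{\mathbf t}$ and of its mean $\bL^{\mathbf t}$ are real-analytic functions of $\mathbf t$ on all of $\bR^m$.

\begin{lemma}[Transfer of identities]\label{lem:transfer}
Suppose that a polynomial identity among the Taylor coefficients in $\xi$ of $\La(\vp,\sum_l\xi_lv_l)$ and $\bL(\sum_l\xi_lv_l)$ holds for all real $v_1,\dots,v_m\in L^2$. Then it holds for $\La^{\mathbf t}(\vp,\xi)$ and $\bL^{\mathbf t}(\xi)$, for every $\mathbf t\in\bR^m$. For the phase models in \eqref{mono}, the same is true of Taylor coefficients in $(\xi,z)$.
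\end{lemma}

\begin{proof}
First let $0<t_1<\dots<t_m<\tau$. Let $v_l(rt)$ be the $\tau$-periodic rectangular pulse of unit integral on $[t_l,t_l+h]$. As $h\to0$, the time-$\tau$ map of the differential equation in \eqref{aux} converges uniformly to \eqref{train}. The pulses are bounded in $L^1$, so the functions $\La(\vp,\sum\xi_lv_l)$ are holomorphic and uniformly bounded on a fixed ball. By uniqueness of $(y,\Delta)$ they converge to $\La^{\mathbf t}$. Their Taylor coefficients, and the means of these, converge as well. So the identity holds on an open set of $\mathbf t$, and by analyticity it holds everywhere. The argument is unchanged when $z$ is included among the variables.
\end{proof}

Given $s=(s_1,\dots,s_j)\in\bR^j$, define
\[
C_1=\exp(\ep X_{s_1}),\qquad C_{l+1}=C_l^{-1}\circ\exp(-\ep X_{s_{l+1}})\circ C_l\circ\exp(\ep X_{s_{l+1}}).
\]
Then $C_j=\mathrm{id}+\ep^jB_s+O(\ep^{j+1})$, where $B_s=[X_{s_j},[\dots,[X_{s_2},X_{s_1}]]]$. Written out, $C_j$ is a product as in \eqref{train}, with times taken from $s$ and amplitudes $\pm\ep$. We call it a \emph{commutator train} of order $j$. For this train $\Pi^N=\Phi_{(1+\Delta)T}+O(\ep^j)$, so $(y,\Delta)=O(\ep^j)$. Applying $q(\vp)$ to the equation $\Pi^N(x)=x$ now gives
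\begin{equation}\label{beta}
\La^{\mathbf t}=\ep^j\beta_j(\vp,s)+O(\ep^{j+1}),\qquad \beta_j(\vp,s)=\frac1T\sum_{l=0}^{N-1}b(\vp+l\tau,s),\qquad b(\vp,s)=q(\vp)B_s(\gamma(\vp)).
\end{equation}

Denote by $b^0$ and $\beta_j^0$ these functions for the phase model with the same PRC. There $X_t=\sum_nz_ne^{int}e_n$, and \eqref{witt} gives
\begin{equation}\label{beta0}
\beta^0_j(\vp,s)=\frac{i^{j-1}}{\tau}\sum_{\substack{n\in\bZ^j\\ N\mid n_1+\dots+n_j}}z_{n_1}\cdots z_{n_j}\prod_{l=1}^{j-1}(n_1+\dots+n_l-n_{l+1})\;e^{in\cdot s}\,e^{i(n_1+\dots+n_j)\vp}.
\end{equation}
Different words carry different Fourier modes in $s$, so they cannot cancel each other.

\begin{lemma}[Amplitude dynamics do not cancel resonances]\label{lem:jets}
If $\kappa<\infty$, then $\beta_\kappa(\cdot,s)$ is nonconstant for some $s$.
\end{lemma}

\begin{proof}
Put $j=\kappa$. The claim holds for $\beta_j^0$ by \eqref{beta0}. We show that $b^0$ can be recovered from $b$ by a linear operation in $s$.

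The map $\Phi_{2\pi}$ fixes each point of the cycle. Pull-back by it is therefore an automorphism $A$ of the finite-dimensional space of $j$-jets of vector fields at $\gamma(\vp)$, and $X_{t+2\pi}=AX_t$ as jets. Let $S$ be the spectral projection of $A$ onto the generalized eigenspace of the eigenvalue $1$.

Restrict a vector field $X$ to the cycle, and split $X(\gamma(\theta))$ into its components along $\gamma'(\theta)$ and in $\ker q(\theta)$. Let $\pi_\parallel X$ and $\pi_\perp X$ be the $j$-jets of these components at $\theta=\vp$. The matrix $D\Phi_{2\pi}(\gamma(\theta))$ preserves the splitting and fixes $\gamma'(\theta)$. Hence $\pi_\parallel A=\pi_\parallel$ and $\pi_\perp A=A'\pi_\perp$, where $A'$ is multiplication by the inverse of this matrix on $\ker q(\theta)$. No nontrivial multiplier equals $1$, so $A'-I$ is invertible. It follows that
\[
\pi_\parallel S=\pi_\parallel,\qquad \pi_\perp S=0.
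\]
Since $q(\theta)X_t(\gamma(\theta))=Z(t+\theta)$, the jet $SX_t$ is represented by a field that is tangent to the cycle and restricts there to $Z(t+\theta)\partial_\theta$. Brackets of tangent fields restrict to the brackets of their restrictions. Therefore
\[
q(\vp)\,[SX_{s_j},[\dots,[SX_{s_2},SX_{s_1}]]](\gamma(\vp))=b^0(\vp,s).
\]

The value $b(\vp,s)$ is multilinear in the jets of the $X_{s_l}$. By the Jordan decomposition of $A$, the function $m\mapsto b(\vp,s+2\pi m)$ on $\bZ^j$ is a finite sum $\sum_\lambda P_\lambda(m)\lambda_1^{m_1}\cdots\lambda_j^{m_j}$ with polynomials $P_\lambda$. Such a representation is unique, and the last display says that $P_{(1,\dots,1)}(0)=b^0(\vp,s)$. Thus an identity $\beta_j(\vp,\cdot)=\beta_j(\vp',\cdot)$ on $\bR^j$ implies the same identity for $\beta^0_j$. The latter fails for some $\vp,\vp'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}(a) and (c)]
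By Lemma \ref{lem:jets}, we can fix $\vp$ and $s$ with $\beta_\kappa(\vp,s)\ne\overline\beta_\kappa(s)$. If $\La-\bL$ had no term of degree at most $\kappa$, then by Lemma \ref{lem:transfer} neither would $\La^{\mathbf t}-\bL^{\mathbf t}$. This contradicts \eqref{beta}, which proves (a).

For (c), let $\ell=1$ if $z_0\ne0$, and $\ell=2$ otherwise. Then $\bL$ has no term of degree less than $\ell$, and $\La-\bL$ has no term of degree at most $\ell$, by \eqref{L1} and part (b). These facts transfer to all trains. There is also an $s'$ with $\overline\beta_\ell(s')\ne0$. Indeed $\overline\beta_1=z_0/\tau$, and for a phase model \eqref{beta0} gives $\overline\beta_2(s')=\tau^{-1}\sum_n2in|z_n|^2e^{in(s_1'-s_2')}$.

Suppose that \eqref{divis} can be solved, at the chosen $\vp$, for all $m$ and all $v_1,\dots,v_m$. Then the series
\begin{equation}\label{family}
\La-\bL\qquad\text{and}\qquad\xi^\alpha\bL\quad(|\alpha|\le\kappa-\ell),
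\end{equation}
truncated at degree $\kappa$, are linearly dependent. Linear dependence is the vanishing of minors, so by Lemma \ref{lem:transfer} it holds for every train.

Let $\mathbf t$ list the times of the commutator train for $s$, followed by those of the commutator train for $s'$. Activating only the second train shows that $\bL^{\mathbf t}$ has a nonzero term of degree $\ell$. The truncated series $\xi^\alpha\bL^{\mathbf t}$ in \eqref{family} are then linearly independent, and so
\[
\La^{\mathbf t}-\bL^{\mathbf t}=h\bL^{\mathbf t}+O(|\xi|^{\kappa+1})
\]
for a polynomial $h$. Comparing terms of degree $\ell$ gives $h(0)=0$. Now activate only the first train. Then $\bL^{\mathbf t}=O(\ep^\kappa)$, so the right side is $O(\ep^{\kappa+1})$. The left side is $\ep^\kappa(\beta_\kappa-\overline\beta_\kappa)+O(\ep^{\kappa+1})$, which is a contradiction.
\end{proof}

\begin{lemma}[Independence of resonant monomials]\label{lem:indep}
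The functions $L_\alpha$ in \eqref{mono} for which $z^\alpha$ is the monomial of a resonant word are linearly independent over $\mathbb C$, as functions of $\vp$ and real $v$.
\end{lemma}

\begin{proof}
By homogeneity in $v$, it suffices to consider a relation $\sum c_\alpha L_\alpha=0$ with all $|\alpha|=j$. By Lemma \ref{lem:transfer} and \eqref{beta}, the same relation holds among the coefficients of $z^\alpha$ in $\beta_j^0-\overline{\beta^0_j}$. Let $n$ be a resonant word with monomial $z^\alpha$. By \eqref{beta0}, the mode $e^{in\cdot s}$ occurs in the coefficient of $z^\alpha$ with a nonzero factor, and it occurs in the coefficient of no other monomial. Hence $c_\alpha=0$.
\end{proof}

\end{document}
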